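\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\newcommand{\KL}[2]{\mathcal D_{\mathrm{KL}}(#1\,\|\,#2)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Variance versus Entropy under External Fields:\\
An Optimal Spectral Gap Does Not Imply Near-Linear Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

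\begin{document}
\maketitle

\begin{abstract}
The theory of entropic independence turns variance contraction under all
external fields into entropy contraction. For one-site marginals nothing is
lost. For the Glauber dynamics itself, the general theory loses a power of the
dimension $n$. We show that such a loss is unavoidable, even for mixing in total
variation. For every $\varepsilon>0$ we construct distributions on $\{\pm1\}^n$
whose Glauber dynamics has relaxation time at most $(1+\varepsilon)n$ under
every external field and every pinning, but whose mixing time is at least
$n^{1+c}$, where $c=c(\varepsilon)>0$.

We also find the exact exponent of the loss for entropy. Suppose that the
relaxation time is at most $Cn$ under all external fields, and that conditional
marginals are at least inverse-polynomial. Then the modified log-Sobolev
constant is at least $n^{-(2-1/C)}$ up to a logarithmic factor, and this is
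tight for every $C>1$. The known general bounds had exponents $C$ and $2$.
\end{abstract}

\section{Introduction}

Let $\mu$ be a probability distribution on $\{\pm1\}^n$ with full support. For
an external field $h\in\R^n$, let $\mu_h(x)\propto\mu(x)e^{\langle h,x\rangle}$.
We are interested in the following Markov chain.

\begin{definition}[Glauber dynamics]
From the state $x$, pick $i\in[n]$ uniformly at random and redraw $x_i$ from its
conditional law under $\mu$ given the other coordinates.
\end{definition}

The relaxation time of this chain, which is the inverse of its spectral gap, is
at least $n$, with equality for product measures. In general, the mixing time
bound obtained from the gap carries an extra factor $\log(1/\min_x\mu(x))$,
which is at least of order $n$. A successful way to avoid this factor has been
to ask for spectral information about all the measures $\mu_h$ at once.

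\begin{definition}[Uniform Poincar\'e constant]
Write the relaxation time of the Glauber dynamics for $\mu$ as $C(\mu)\,n$, and
put $C^*(\mu)=\sup_{h\in\R^n}C(\mu_h)$.
\end{definition}

Pinning a coordinate is a limit of applying fields, so $C^*(\mu)$ also bounds
$C(\cdot)$ for every pinning of $\mu$. Anari, Jain, Koehler, Pham and Vuong
\cite{AJKPV21} proved that spectral independence under all fields, that is,
fractional log-concavity \cite{AASV21}, implies entropic independence with the
same constant. They later observed that $C^*(\mu)\le C$ implies
$(1/C)$-fractional log-concavity \cite{AJKPV23}. Their local-to-global argument
then gives entropy contraction at rate $\Omega(n^{-C})$, for single-site updates
if $C<2$ and for bounded blocks in general. But the variance was assumed to
contract at rate $1/(Cn)$. This leaves a basic question about the method.

\begin{quote}
\emph{If the relaxation time is $O(n)$ under every external field, is the mixing
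time $\tilde O(n)$?}
\end{quote}

\paragraph{Prior positive results.}
The answer is yes in several important settings. For finite-range lattice
systems, a spectral gap that is uniform over boundary conditions implies a
log-Sobolev inequality \cite{SZ92}. The same holds for graphical models with
bounded degrees and bounded marginals \cite{CLV21,AJKPV23}. Spectral gaps under
all fields have been upgraded to optimal entropy contraction for
high-temperature Ising and $p$-spin models \cite{AJKPV21,AJKPV23,Wan26}. One
result needs no structural assumption. If the down-up walk on $k$-element sets
has relaxation time at most $k$ under all fields, then the generating polynomial
is log-concave, and entropy contracts at rate $1/k$ by a theorem of Cryan, Guo
and Mousa \cite{CGM19}. The Glauber dynamics is a down-up walk with $k=n$.

\paragraph{Prior counterexamples.}
Liu \cite{Liu21} conjectured that spectral independence implies optimal entropy
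contraction, and this was refuted in \cite{AJKPV21}. The examples given there do
not bear on our question. Those showing that the local-to-global bound is tight
already have a small spectral gap, and the expander example loses its gap under
a suitable field. The recent example in \cite[Appendix B]{Ent27} also has a
small gap.

\paragraph{This work.}
We show that the answer is no, even when the relaxation time is within a factor
$1+\varepsilon$ of that of a product measure.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is $c>0$ such that, for infinitely many $n$,
some distribution $\mu$ on $\{\pm1\}^n$ with $\min_x\mu(x)\ge e^{-O(n)}$ has
both of the following properties.
\begin{enumerate}[label=(\alph*)]
\item Under every external field, the Glauber dynamics has relaxation time at
most $(1+\varepsilon)n$.
\item The Glauber dynamics for $\mu$ has total variation mixing time at least
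$n^{1+c}$.
\end{enumerate}
\end{theorem}

These distributions are $1/(1+\varepsilon)$-fractionally log-concave, and they
are $(1+\varepsilon)$-entropically independent under every field. So Liu's
conjecture cannot be repaired by adding all external fields and an optimal
spectral gap to its hypothesis. Also, the theorem of \cite{CGM19} fails by a
polynomial factor as soon as $k$ is replaced by $(1+\varepsilon)k$.

Our second result says how much entropy contraction the hypothesis does give.
Call $\mu$ \emph{$b$-marginally bounded} if each coordinate takes each value
with conditional probability at least $b$, given the other coordinates. Let
$\rho_0(\mu)$ be the modified log-Sobolev constant of the Glauber dynamics.

\begin{theorem}\label{thm:exponent}
Fix $C>1$.
\begin{enumerate}[label=(\alph*)]
\item If $\mu$ is $b$-marginally bounded and $C^*(\mu)\le C$, then
\[
\rho_0(\mu)=\Omega_C\left(\frac{1}{n^{2-1/C}\log(1/b)}\right).
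\]
The same bound holds for the log-Sobolev constant.
\item For every large $n$ there is a $\frac1{2n}$-marginally bounded $\mu$ with
$C^*(\mu)\le C$ and
\[
\rho_0(\mu)=O_C\left(\frac{\log n}{n^{2-1/C}}\right).
\]
\end{enumerate}
\end{theorem}

Since $2-1/C<\min(C,2)$, part (a) improves the exponents given by both entropic
independence and the spectral gap. For $b\ge1/\mathrm{poly}(n)$ it gives mixing
time $O_C(n^{2-1/C}\log^2n)$, which is subquadratic for every $C$.

\begin{remark}
The exponent $c$ in Theorem~\ref{thm:main} is small, and we do not determine the
worst-case exponent for total variation mixing. Our examples have interactions
of high order and small conditional marginals. They say nothing against positive
results for pairwise models or for constant $b$.
\end{remark}

\subsection{Techniques}

The example in Theorem~\ref{thm:exponent}(b) is simple. The odds of a plus spin
grow like a power of the number of plus spins, so the chain is almost frozen at
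the all-minus state and produces little entropy there. But it leaves this region
quickly. For Theorem~\ref{thm:main} we must keep spins frozen for a long time.
An ordinary energy barrier cannot do this, because a field would balance its two
sides and expose it to the spectral gap. We use a barrier that decays unless
work is done to maintain it.

A \emph{cell} has $w$ \emph{fuel} spins and several \emph{registers}. A steep
wall in the potential keeps the number of plus spins in the fuel near a value
$D\ll w$. The wall is a sum of $\Theta(\log w)$ layers. The layer of width $N$
is present only while its register holds a sketch of the fuel that is accurate
to within about $N$ flips. This layer could harm the spectral gap only if many
more than $N$ fuel spins were fluctuating. In that case the sketch goes out of
date and the layer disappears. We make this precise with a Bochner inequality
and a Lyapunov function, and show that the cell has uniform Poincar\'e constant
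close to $1$.

We then take $M$ independent cells and multiply their joint density by one
factor with values in $[1,1+\varepsilon/4]$. This hardly changes any spectral
gap. The factor acts as a ratchet: while the fuel of one cell relaxes towards
equilibrium, it pushes the registers of later cells towards agreement with their
fuel. Frozen fuel changes slowly, so one cell can supply all the others. The
cells are used up one at a time, which takes $\tilde\Omega(Mn)$ steps.

Ding and Peres \cite{DP13} discovered that bounded perturbations can change the
order of a mixing time. The ratchet is modelled on molecular motors
\cite{JAP97}, and the sketches are random Fourier features \cite{RR07}. The
discrete Bochner method is due to \cite{BCDP06}; see \cite{Wan26,CL26} for
recent uses. The use of Lyapunov functions for Poincar\'e inequalities follows
\cite{BBCG08}.

\subsection{Organization}

Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:cell}
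constructs the cell, and Section~\ref{sec:slow} proves Theorem~\ref{thm:main}.
Section~\ref{sec:exponent} proves Theorem~\ref{thm:exponent} and does not depend
on the two sections before it. Two general lemmas are proved in
Appendix~\ref{sec:deferred}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Markov chains and functional inequalities}

Let $x^i$ be $x$ with coordinate $i$ flipped. Put $\Delta_if(x)=f(x^i)-f(x)$ and
$\partial_if=-x_i\Delta_if/2$; the latter does not depend on $x_i$. Write
$\nabla f=(\partial_if)_i$ and $\nabla^2f=(\partial_i\partial_jf)_{i,j}$. Define
\[
c_i(x)=\frac{\mu(x^i)}{\mu(x)+\mu(x^i)},\quad v_i=4c_i(1-c_i),\quad
\cG f=\sum_ic_i\Delta_if,\quad \Gamma f=\sum_ic_i(\Delta_if)^2.
\]
We call $c_i$ the \emph{rate} of the flip and $\cG f$ the \emph{drift} of $f$.
The transition matrix of the Glauber dynamics is $I+\cG/n$. Let
$\cE(f,g)=-\E[f\,\cG g]$ and
\[
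\cE(f)=\cE(f,f)=\sum_i\E\Var(f\mid x_{-i})=\sum_i\E[v_i(\partial_if)^2].
\]
Then $C(\mu)$ is the best constant in $\Var f\le C\cE(f)$. The modified
log-Sobolev constant is $\rho_0=\inf_f\cE(f,\log f)/(2n\Ent f)$, and the
log-Sobolev constant is $\rho_{\mathrm{LS}}=\inf_f\cE(f)/(n\Ent f^2)$. One has
$\rho_0\ge\rho_{\mathrm{LS}}$, and the mixing time is
$O(\rho_0^{-1}\log\log(1/\min_x\mu(x)))$ \cite{BT06}.

\begin{fact}\label{fact:basic}
We have $C(\mu\otimes\nu)=\max(C(\mu),C(\nu))$. If $\mu'\propto F\mu$ with
$1\le F\le q$, then $C(\mu')\le q\,C(\mu)$. The same statements hold for $C^*$.
\end{fact}

Both parts are standard. For the second, write each variance and each expected
conditional variance as a least squared error.

\begin{theorem}[Hermon and Peres \cite{HP18}]\label{thm:HP}
Suppose that $\log(1/\mu(A))\,\E g^2\le K\cE(g)$ whenever $\mu(A)\le1/2$ and
$g\ge0$ is supported on $A$. Then $\rho_{\mathrm{LS}}=\Omega(1/(Kn))$, with an
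absolute implied constant.
\end{theorem}

\begin{lemma}\label{lem:drift}
Let $(X_s)$ be the Glauber dynamics, and let $\sigma\le\sigma'\le t$ be stopping
times. Suppose that $\gamma>0$, that $\gamma|\Delta_iF|\le1$ everywhere, and that
$F(X_\sigma)\le F_0$. Suppose also that $\cG F+\gamma\,\Gamma F\le0$ at $X_s$
whenever $\sigma\le s<\sigma'$ and $F(X_s)>F_0$. Then
\[
\Pr\Big[\max_{\sigma\le s\le\sigma'}F(X_s)\ge F_0+u\Big]\le(1+3t)e^{-\gamma u}.
\]
\end{lemma}

\begin{proof}
Let $Z_s=e^{\gamma(F(X_s)-F_0)}$. Since $e^z\le1+z+z^2$ for $z\le1$, the
conditional mean of $Z_{s+1}$ is at most $\max(Z_s,e)\le Z_s+3$ for
$\sigma\le s<\sigma'$. Stop at $\sigma'$ or when $F\ge F_0+u$, and apply Markov's
inequality.
\end{proof}

\subsection{Entropic independence}

\begin{theorem}[\cite{AJKPV21,AJKPV23}]\label{thm:EI}
If $C^*(\mu)\le C$, then for every distribution $\nu$ the one-site marginals
satisfy $\sum_i\KL{\nu_i}{\mu_i}\le C\,\KL{\nu}{\mu}$. The same holds for every
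pinning of $\mu$.
\end{theorem}

\subsection{Two tools for spectral gaps}

The next two lemmas are proved in Appendix~\ref{sec:deferred}.

\begin{lemma}\label{lem:bochner}
There is an absolute constant $K_0$ with the following property. Let
$J=\nabla^2\log\mu$, and suppose that $|J_{ij}|\le1/K_0$ everywhere. Then for
every $f$,
\begin{equation}\label{eq:bochner}
\E(\cG f)^2\ge\cE(f)+\sum_{i\ne j}\E\Big[v_iv_j\Big(
\frac{(\partial_i\partial_jf)^2}{K_0}-J_{ij}\,\partial_if\,\partial_jf
-K_0J_{ij}^2(\partial_if)^2\Big)\Big].
\end{equation}
Moreover, for $i\ne j$ there are functions $r_{ij}$ with
$c_j/2\le r_{ij}\le2c_j$ such that, for all $f$ and $\Lambda$,
\begin{equation}\label{eq:hardy}
\E\big[v_iv_j(\partial_i\partial_jf)^2\big]\ge
\E\big[v_i(\partial_if)^2\,r_{ij}\,(1-e^{\Delta_j\Lambda})\big].
\end{equation}
\end{lemma}

We will need some variables to flip much faster than others. For this we encode
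them as parities.

\begin{lemma}\label{lem:parity}
Let $\nu$ be a distribution of two sign vectors $(x,y)$, and suppose that
flipping any one $y_b$ changes $\log\nu$ by at most $\delta$. Replace each $y_b$
by a block $Y_b$ of signs, let $y_b(Y)$ be the product of the block, and put
$\nu'(x,Y)\propto\nu(x,y(Y))$. Then $C^*(\nu')\le e^\delta C^*(\nu)$.
\end{lemma}

\section{A wall that preserves the spectral gap}\label{sec:cell}

In this section $\tau\in(0,1/40]$ is a constant, and $w$ is an integer tending
to infinity. The constants implied by $\lesssim$ and $O(\cdot)$ depend only on
$\tau$. The fuel is a vector $x\in\{\pm1\}^w$, and $S=S(x)$ is its number of
plus signs.

\subsection{Sketches}

Let $w^{3/4}\le N\le w^{4/5}$ and $d=\lceil N\log^3w\rceil$. Given a matrix
$\xi\in\{\pm1\}^{d\times w}$ with rows $\xi_b$, put
$e_b(x)=\exp(\ii\langle\xi_b,x\rangle/\sqrt N)$, $z_b=\re e_b$ and
$z_{d+b}=\im e_b$. A \emph{register} is a vector of \emph{symbols}
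$y\in\{\pm1\}^{2d}$. Its \emph{score} is
\[
T(x,y)=\frac1{2d}\sum_{b=1}^{2d}y_bz_b(x)\in[-1,1].
\]

We measure derivatives in the following norms. Given $\rho\ge0$ and a diagonal
matrix $V$ with entries in $[0,1]$, define, for a vector $g$ and a symmetric
matrix $H$ with columns $H_i$,
\[
[g]=\max\Big(\|g\|_\infty,\frac{\|V^{1/2}g\|_2}{\sqrt{1+\rho}}\Big),\qquad
[H]=\max\Big(\max_i\,[H_i],\frac{\|V^{1/2}HV^{1/2}\|_{\mathrm{op}}}{1+\rho}\Big).
\]
If $|H_{ij}|\le g_ig_j$ for all $i,j$, then $[H]\le[g]^2$.

\begin{lemma}\label{lem:sketch}
There is a choice of $\xi$ for which the following hold at every $(x,y)$. Here
$j$ ranges over the fuel coordinates, and derivatives are taken in all
coordinates.
\begin{enumerate}[label=(\alph*)]
\item If $r\in[0,2]^w$ and $\sum_jr_j=\rho N$, then for some $\vartheta\in[1,2]$,
\[
\Big|\sum_jr_j\Delta_jT+\vartheta\rho T\Big|\le4\sqrt\rho+\frac{4\rho}{\sqrt{\log w}},
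\qquad \sum_jr_j(\Delta_jT)^2\lesssim\frac{1+\rho}N.
\]
\item If $\sum_jV_{jj}\le4\rho N$, then $[\nabla T]\lesssim N^{-1/2}$ and
$[\nabla^2T]\lesssim N^{-1}$. In particular, every flip changes $T$ by
$O(N^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
A random $d\times s$ sign matrix has norm at most $\sqrt d+O(\sqrt s)+t$, except
with probability $2e^{-\Omega(t^2)}$ \cite[Theorem 5.39]{Ver12}. Take
$s=\lceil N\log w\rceil$. Since $s\log w=o(d)$, a union bound gives a matrix
$\xi$ all of whose submatrices with $s$ columns have norm at most $2\sqrt d$.
For a unit vector $u$, the $s$ largest squared entries of $\xi^\top u$ then sum
to at most $4d$, and each of the others is at most $4d/s$. So for $r$ as in (a),
\begin{equation}\label{eq:rip}
\|\xi\diag(r)^{1/2}\|_{\mathrm{op}}^2\le8d\,(1+\rho/\log w).
\end{equation}

Let $\delta=N^{-1/2}$ and $\zeta_b=(y_b-\ii y_{d+b})e_b$, so that
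$T=\frac1{2d}\re\sum_b\zeta_b$. Flipping $x_j$ multiplies $e_b$ by
$\cos2\delta-\ii\xi_{bj}x_j\sin2\delta$. Hence
\[
\Delta_jT=-(1-\cos2\delta)T+x_jg_j\sin2\delta,\qquad
g=\tfrac1{2d}\,\xi^\top\im\zeta.
\]
Here $|g_j|\le1$, and $\sum_jr_jg_j^2\le4(1+\rho/\log w)$ by \eqref{eq:rip}.
Part (a) follows by Cauchy--Schwarz, with $\vartheta=N(1-\cos2\delta)$. The
derivatives of $T$ in the $2d$ symbols are at most $1/(2d)$ in absolute value,
so the bound on $[\nabla T]$ follows as well.

Next, let $U_{bj}=\frac12\big(x_j(1-\cos2\delta)+\ii\xi_{bj}\sin2\delta\big)$.
Then $\partial_je_b=e_bU_{bj}$, and $\partial_i\partial_je_b=e_bU_{bi}U_{bj}$
for $i\ne j$. Writing $V$ also for its fuel block, we have $|U_{bj}|\le\delta$
and, by \eqref{eq:rip},
\[
\|UV^{1/2}\|_{\mathrm{op}}^2\lesssim d\,\delta^4\rho N+d\,\delta^2(1+\rho)
\lesssim d(1+\rho)/N.
\]
The fuel block of $\nabla^2T$ is $\frac1{2d}\re(U^\top\diag(\zeta)U)$ with its
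diagonal removed. The mixed block consists of the real and imaginary parts of
$\frac1{2d}\diag(e)U$, and the symbol block is zero. Each column of $U$ has norm
at most $\sqrt{d/N}$, and $d\ge N$. So the entries of $\nabla^2T$ are $O(1/N)$,
its weighted column norms are $O(\sqrt{1+\rho}/N)$, and its weighted operator
norm is $O((1+\rho)/N)$.
\end{proof}

Part (a) says that a positive score decays when many fuel spins flip, whichever
spins they are. Put $\kappa(t)=(t-\tau/4)_+^2$. Since
$\kappa(t+u)\le\kappa(t)+\kappa'(t)u+u^2$ and $\rho/N\le2w^{-1/2}$, we get
\begin{equation}\label{eq:kappa}
\sum_jr_j\Delta_j\kappa(T)\le\kappa'(T)\big(4\sqrt\rho-\tau\rho/8\big)+O(w^{-1/2}).
\end{equation}

\subsection{The cell}

Let $a\in(0,1/10]$ be a small constant. Put $N_k=16^k\lceil w^{3/4}\rceil$ for
$0\le k\le L$, where $L$ is the largest index with $N_L\le w^{4/5}$. Set
\[
\beta=a(L+1),\qquad D=\lceil we^{5-\beta}\rceil,\qquad
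p_k=\lceil D\log w/N_k\rceil.
\]
Then $D\ge w^{0.99}$, the ratio $w/D$ is at least a positive power of $w$, and
$p_k/w\le1/N_k$.

A cell consists of the fuel and one register for each $k$. Register $k$ is built
from Lemma~\ref{lem:sketch} with $N=N_k$, and has $2d_k$ symbols and score
$T_k$. Define the $C^2$ functions
\[
\varphi(s)=s(1-s^2)_+^3,\qquad \chi(q)=(1-q)_+^3,\qquad \psi(t)=(2-t/\tau)_+^3,
\]
and the potential
\begin{equation}\label{eq:W}
W=a\sum_{k=0}^LN_k\,\varphi\Big(\frac{S-D}{N_k}\Big)\chi(Q_k),\qquad
Q_k=\sum_{l=k}^L2^{l-k}\psi(T_l).
\end{equation}
We have $|W|\lesssim N_L$. Also $W=0$ if $|S-D|\ge N_L$ or if $T_L\le\tau$. If
all scores are at least $2\tau$, then every $\chi(Q_k)$ equals $1$, and $W$ is a
function of $S$ with slope $\beta$ at $D$. The weights $2^{l-k}$ will keep the
second derivatives of different layers from adding up.

Finally, encode each symbol of register $k$ as the product of $p_k$ spins. The
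\emph{cell measure} $\pi$ is the distribution of the fuel and these spins with
density proportional to $e^{-W}$. There are $O(D\log^5w)=o(w)$ register spins.

\begin{proposition}\label{prop:cell}
If $a$ is small enough in terms of $\tau$, then $C^*(\pi)\le1+O(a)+o(1)$.
Flipping a register spin changes $W$ by $O(\log^{-3}w)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:parity}, it is enough to prove both claims when the symbols
themselves are the coordinates. Fix an external field. It affects the rates
$c_i$, but not the matrix $J=-\nabla^2W$.

At a state $X$, let $R$ be the sum of the rates of the fuel coordinates, and let
$V=\diag(v_i)$. Let $*$ be the smallest $k$ such that $\chi(Q_k)\ne0$ at some
state within distance two of $X$, and put $\rho=R/N_*$. If there is no such $k$,
put $\rho=0$; in that case $W$ vanishes within distance two of $X$.

\emph{Step 1: $[\nabla^2W]\lesssim a$ at every $X$.}
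We may assume that $*$ exists. For $l\ge*$ let $\theta_l=2^{-(l-*)/3}$. At some
state within distance two we have $Q_*<1$, and so $(2-T_l/\tau)_+<\theta_l$
there. Since $N_l^{-1/2}=o(\theta_l)$, it follows that $T_*(X)\ge\tau/2$, and
that $|\psi'|,|\psi''|\lesssim\theta_l$ within distance $O(N_l^{-1/2})$ of
$T_l(X)$.

Within distance two of $X$ we have $W=aF(Z)$, where $Z=(S,T_*,\dots,T_L)$ and
$F$ is the sum of the terms of \eqref{eq:W} with $k\ge*$, without the factor
$a$. Put $A_S=N_*^{-1/2}$ and $A_l=\sqrt{\theta_lN_l}$. On the range of values
just described, the partial derivatives of $F$ satisfy
\begin{align*}
|F_l|&\lesssim\theta_l\sum_{k\le l}2^{l-k}N_k\lesssim\theta_lN_l,
\qquad\qquad
|F_{SS}|\lesssim\sum_{k\ge*}N_k^{-1}\lesssim A_S^2,\\
|F_{Sl}|&\lesssim\theta_l\sum_{*\le k\le l}2^{l-k}\lesssim A_SA_l,\\
|F_{lm}|&\lesssim\theta_l\theta_m\sum_{k\le\min(l,m)}2^{l+m-2k}N_k
+\mathbf 1_{l=m}\,\theta_lN_l\lesssim A_lA_m.
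\end{align*}
The first bound shows that flipping a symbol of register $l$ changes $W$ by
$O(N_l/d_l)$, which is the second claim of the proposition.

Let $G_i=A_S|\partial_iS|+\sum_lA_l|\partial_iT_l|$ and
$E_{ij}=\sum_lA_l|\partial_i\partial_jT_l|$. Split $\Delta_i\Delta_jF(Z)$ into
the second difference of $F$ along the vectors $\Delta_iZ$ and $\Delta_jZ$, and
a first difference along $\Delta_i\Delta_jZ$. Since $\nabla^2S=0$, Taylor's
theorem gives
\[
\partial_i\partial_jF(Z)=\sum_lF_l(Z)\,\partial_i\partial_jT_l
+O\big(G_iG_j+E_{ij}(G_i+G_j)+E_{ij}^2\big).
\]
Lemma~\ref{lem:sketch}(b) applies to every $l\ge*$, because $v_j\le4c_j$ and
$R\le\rho N_l$. So the first sum has norm $O(\sum_l\theta_l)=O(1)$. We also have
$[\nabla S]\lesssim\sqrt{N_*}$, and hence $[G]\lesssim1$. Similarly
$[E_i]\lesssim1$ for every $i$. This bounds the columns of all three error
terms, and the operator norm of the first. The second has weighted Frobenius
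norm $O(1+\rho)$, since $\sum_iv_iG_i^2\sum_jv_jE_{ij}^2\lesssim(1+\rho)^2$. By
the Schur test, the third has weighted operator norm
$O(\max_i\sum_jv_jE_{ij}^2)=O(1+\rho)$. This proves Step 1.

\emph{Step 2: a Lyapunov function.}
Let $\Lambda=a'\sum_k\kappa(T_k)$, where $0<a'\le1$. Fix a coordinate $i$. For
each fuel coordinate $j\ne i$ let $r_j=r_{ij}$ be as in
Lemma~\ref{lem:bochner}, and let $r_i=0$. Put $\rho_k=\sum_jr_j/N_k$, and sum
\eqref{eq:kappa} over $k$. The $\rho_k$ form a geometric sequence, so
\[
\sum_k(4\sqrt{\rho_k}-\tau\rho_k/16)_+\lesssim1.
\]
If $*$ exists, then $\kappa'(T_*)\ge\tau/2$ and $\rho_*\ge\rho/2-1$. Also
$\sum_jr_j(\Delta_j\Lambda)^2=o(a')$ by Lemma~\ref{lem:sketch}(a). So there is
$K_1=K_1(\tau)$ such that, at every state,
\[
\sum_jr_j(1-e^{\Delta_j\Lambda})\ge a'(\rho/K_1-K_1).
\]

\emph{Step 3.}
By Step 1, Lemma~\ref{lem:bochner} applies for small $a$. Use \eqref{eq:hardy}
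for the positive terms of \eqref{eq:bochner} in which $j$ is a fuel coordinate,
and discard the other positive terms. Bound the terms involving $J$ by Step 1.
For some $K_2=K_2(\tau)$ this gives
\[
\E(\cG f)^2\ge\sum_i\E\Big[v_i(\partial_if)^2
\Big(1+\frac{a'}{K_0}\Big(\frac\rho{K_1}-K_1\Big)-K_2a(1+\rho)\Big)\Big].
\]
With $a'=K_0K_1K_2a$, the terms in $\rho$ cancel and
$\E(\cG f)^2\ge(1-O(a))\cE(f)$. Taking $f$ to be an eigenfunction shows that
every nonzero eigenvalue of $-\cG$ is at least $1-O(a)$. None of the constants
depends on the field.
\end{proof}

\section{Slow mixing from a ratchet}\label{sec:slow}

We now prove Theorem~\ref{thm:main}. Assume that $\varepsilon\le1$, and let
$\eta=\varepsilon/4$. Implied constants in this section depend on $\varepsilon$.

\subsection{The distribution}

Give the elements of $\mathbb Z/3\mathbb Z$ the weights $q_0=1+\eta$ and
$q_1=q_2=1$. Put $f_\pm(\theta)=q_{\theta\pm1}/(q_\theta+q_{\theta\pm1})$. With
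$u=(2+2\eta)/(2+\eta)>1$, we have
\[
\sum_\theta\frac{f_-(\theta)}{f_+(\theta)}=1+u+\frac1u>3.
\]
So there is $\lambda\in(0,1)$ with $\sum_\theta(f_--f_+-\lambda)/f_+=0$. Hence
there is a function $g$ on $\mathbb Z/3\mathbb Z$ such that, for every $\theta$,
\begin{equation}\label{eq:ratchet}
f_-(\theta)-f_+(\theta)+f_+(\theta)\big(g(\theta+1)-g(\theta)\big)=\lambda.
\end{equation}
Set $\tau=\lambda/40$. Fix $a$ small enough that Proposition~\ref{prop:cell}
gives $C^*(\pi)\le1+\eta$ for large $w$, and that
$a\|\varphi''\|_\infty\le1/4$.

Take $M=\lfloor\sqrt{w/D}\rfloor\le w^{0.01}$ cells. The total number of spins
is $n=(1+o(1))Mw$. Write $S_v$ and $T^v_k$ for the count and the scores of cell
$v$. Let $B=\lceil w/\log w\rceil$, and define the \emph{leader} of a state by
\[
\ell=\max\big(\{1\}\cup\{v:S_v\ge B\}\big).
\]
The cells $v\ge\ell+2$ are \emph{guarded}. A symbol $y_b$ is \emph{correct} if
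it equals the sign of $z_b(x)$, where $x$ is the fuel of its cell and zero has
sign $+1$. Let $\Psi$ be the number of correct symbols in guarded cells. Define
\[
\Theta=S_\ell-\Psi\pmod 3,\qquad \mu\propto q_\Theta\cdot\pi^{\otimes M}.
\]
Clearly $\min\mu\ge e^{-O(n)}$. By Fact~\ref{fact:basic},
$C^*(\mu)\le(1+\eta)^2\le1+\varepsilon$. This proves
Theorem~\ref{thm:main}(a).

\subsection{The trajectory}

Call a fuel flip a \emph{birth} if it increases the count, and a \emph{death}
otherwise. The factor $q_\Theta$ changes the odds of any flip by a factor
between $1/2$ and $2$. So a flip that leaves $W$ unchanged has rate at least
$1/3$.

Let $s(S)$ be the increase of $W$ from count $S$ to count $S+1$ when every
$\chi(Q_k)$ equals $1$. Then $s(D)=\beta+o(1)$, and $s$ varies by at most $1/2$
on any interval of length $N_0+1$. Let $D^-$ be the largest count below $D$ with
$s(D^-)\le\beta-10$. It exists, and $D^-\ge D-N_L-1$. Put
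\[
I=[D^--N_0,\ D+N_0].
\]
Then $s\ge\beta-11$ on $I$. Call a cell \emph{frozen} if its count is in $I$ and
all its scores are at least $3\tau$. In a frozen cell, every $\chi(Q_k)$ equals
$1$ before and after any flip. So births in it have total rate between
$we^{-s(S)}/6$ and $2we^{-s(S)}$, and deaths have total rate between $S/2$ and
$S$. In particular, its fuel flips at total rate $O(D)$.

Start the chain with $S_1=B$, with $S_v=D$ for $v\ge2$, and with all symbols
correct. Let $\sigma_v$ be the first time at which $S_v\ge B$, and let
$t_*=\lfloor nM/\log^2w\rfloor$. We consider four kinds of \emph{failure}.
\begin{enumerate}[label=(F\arabic*)]
\item $S_v<B-\log^2w$ at some time after $\sigma_v$.
\item $S_v\notin I$ at some time up to $\sigma_{v-1}$, where $v\ge2$.
\item $H_v:=S_v-20S_{v+1}+w^{0.85}\kappa(T_L^{v+1})$ exceeds $3B$, where $v<M$.
\item $T_k^v<3\tau$ at some time up to $\sigma_{v-1}$, where $v\ge2$.
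\end{enumerate}

\begin{proposition}\label{prop:failure}
With probability $1-o(1)$, no failure occurs up to time
$\min(t_*,\sigma_{M-1})$.
\end{proposition}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If no failure occurs, then $S_{v+1}\le2D$ up to time $\sigma_v$. So between
$\sigma_v$ and $\sigma_{v+1}$ the chain selects a fuel coordinate of cell $v+1$
at least $B/2$ times. At each step, the probability of selecting a fuel
coordinate in the first cell that has not yet reached $B$ is at most $w/n$. The
expected number of such steps up to $t_*$ is at most $Mw/\log^2w=o(MB)$. By
Markov's inequality and Proposition~\ref{prop:failure}, with probability
$1-o(1)$ we have $\sigma_{M-1}>t_*$, and $S_M\le2D$ at time $t_*$.

Under $\mu$, the event $S_M\le2D$ has probability at most
$e^{O(N_L)}e^{-\Omega(w)}=o(1)$. So the mixing time exceeds $t_*$. Since $M$ is
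at least a positive power of $n$, we have $t_*\ge n^{1+c}$ for some $c>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
Stop the chain at $\min(t_*,\sigma_{M-1})$ or at the first failure, whichever
comes first. We apply Lemma~\ref{lem:drift} to each possible failure, always
with $\gamma u=\Omega(\log^2w)$. There are $O(M\log w)$ of them and
$t_*\le w^2$, so a union bound will finish the proof.

\emph{(F1).} For $B-\log^2w\le S_v<B$, the potential of the cell vanishes.
Births have total rate at least $(w-B)/3$, and deaths have total rate at most
$B=o(w)$. Apply the lemma from time $\sigma_v$ with $F=-S_v$, $F_0=-B$ and
$\gamma=1/10$.

\emph{(F2).} Before $\sigma_{v-1}$ the cell is frozen. If $S_v>D$, then
$s\ge\beta-1$, so births have total rate at most $D/4$ and deaths at least
$D/2$. If $S_v<D^-$, then $s\le\beta-9$, so births have total rate at least $2D$
and deaths at most $D$. Apply the lemma to $S_v$ and to $-S_v$, with
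$\gamma=1/10$ and $u=N_0$.

\emph{(F3).} Suppose that $H_v>2B$. Then $S_{v+1}\le w/20$ and $S_v\ge B$. So
$\ell\ge v$, and cell $v+1$ is not guarded. Its register spins therefore flip at
rate $1/2+o(1)$, by Proposition~\ref{prop:cell}. Write $T=T_L^{v+1}$. Register
flips contribute $-p_L(T+o(1))$ to $\cG T$. By \eqref{eq:kappa}, fuel flips
contribute at most $O(1)$ to $\cG\kappa(T)$. Hence
\[
\cG\kappa(T)\le-\kappa'(T)\,p_L\tau/8+O(1).
\]
If $T\ge\tau/2$, then $\cG H_v\le2w-\Omega(w^{0.85}p_L)\le-w$, because
$p_L\ge w^{0.19}$. If $T<\tau/2$, then the potential of cell $v+1$ vanishes
before and after any flip. In this case
\[
\cG S_{v+1}\ge\frac{19w}{60}-\frac w{20}\ge\frac w4,
\qquad\text{so}\qquad \cG H_v\le w-5w+o(w)\le-w.
\]
By Lemma~\ref{lem:sketch}, $H_v$ has jumps $O(w^{0.45})$, and
$\Gamma H_v\lesssim w+w^{1.7}\cdot w/N_L^2\lesssim w^{1.1}$. Apply the lemma
with $F_0=2B$, $u=B$ and $\gamma=\log^3w/w$.

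\emph{(F4).} This is where the ratchet acts. Fix $v$ and $k$, and write
$T=T_k^v$, $p=p_k$ and $d=d_k$. Let
$\bar T=\frac1{2d}\sum_b|z_b|\in[1/2,1]$, which depends only on the fuel of cell
$v$. Define a ramp $\Phi$ on the integers by $\Phi(0)=0$ and
\[
\Phi(m+1)-\Phi(m)=
\begin{cases}
0&\text{if }m<B-\log^2w,\\
1&\text{if }B-\log^2w\le m\le B,\\
2^{-(m-B)}&\text{if }m>B.
\end{cases}
\]
We use the corrected score
\[
F=T+\frac pw\,\bar T\,g(\Theta)+\frac{pM^2}w\sum_{v'=1}^M\Phi(S_{v'}).
\]
Since $p/w\le w^{-3/4}$ and $M\le w^{0.01}$, we have $F=T+o(1)$. We claim that
at all times before the chain is stopped and before $\sigma_{v-1}$,
\begin{equation}\label{eq:claim}
T\le5\tau\quad\Longrightarrow\quad\cG F\ge\lambda p/5.
\end{equation}

We begin with two estimates that hold at all such times. First, cell $v$ is
frozen. By Lemma~\ref{lem:sketch}(a), its fuel flips contribute
$O(D/N_k)=o(p)$ to $\cG T$. Second, a cell whose count $m$ lies in
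$[B-\log^2w,\,w/10]$ has
\[
\cG\Phi(m)\ge\big(\Phi(m+1)-\Phi(m)\big)\Big(\frac{w-m}3-2m\Big)
\ge\big(\Phi(m+1)-\Phi(m)\big)\frac w{10}.
\]
This drift is zero for smaller counts, and at least $-e^{-\Omega(w)}$ for larger
ones. So the last term of $F$ always has drift at least $-o(p)$.

Suppose that some cell has count in $[B-\log^2w,B]$. Then the last term of $F$
has drift at least $pM^2/10-o(p)$. The middle term has drift $O(np/w)=O(Mp)$,
and $T$ has drift $O(p)$. So \eqref{eq:claim} holds.

Suppose now that no cell has such a count. Then no single flip changes $\ell$.
Since (F1) has not occurred, $\ell$ is the largest cell that has ever reached
$B$. So cell $v$ is guarded, and all guarded cells are frozen. Since (F3) has
not occurred, $S_\ell\le3B+20S_{\ell+1}\le23B=o(w)$.

Correcting a symbol of cell $v$ lowers $\Theta$ by one and does not change $W$.
So each incorrect symbol of register $k$ flips at rate $pf_-(\Theta)$, and each
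correct symbol flips at rate $pf_+(\Theta)$. The sum of $|z_b|/d$ is $\bar T-T$
over the incorrect symbols and $\bar T+T$ over the correct ones. Hence
\[
\cG T=p\,\bar T\,(f_--f_+)(\Theta)-p\,T\,(f_-+f_+)(\Theta)+o(p).
\]
Births in the leader raise $\Theta$ by one, at total rate
$(w-S_\ell)f_+(\Theta)$. The only other flips that can change $\Theta$ or
$\bar T$ are deaths in the leader and flips in guarded cells. Their total rate
is $O(B+MD\log^5w)=o(w)$. So the middle term of $F$ has drift
\[
p\,\bar T\,f_+(\Theta)\big(g(\Theta+1)-g(\Theta)\big)+o(p).
\]
Adding these and using \eqref{eq:ratchet}, for $T\le5\tau$ we obtain
\[
\cG F\ge p\,\big(\lambda\bar T-10\tau-o(1)\big)\ge p\,\big(\lambda/4-o(1)\big).
\]
This proves \eqref{eq:claim}.

Finally, $F$ has jumps $O(N_0^{-1/2})$, and while cell $v$ is frozen,
\[
\Gamma F\lesssim\frac p{N_k}+n\Big(\frac{pM^2}w\Big)^2\lesssim\frac{pM^5}{N_0}.
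\]
Initially $T=\bar T\ge1/2$. Apply Lemma~\ref{lem:drift} to $-F$, up to time
$\sigma_{v-1}$, with $F_0=-4\tau$, $u=\tau/2$ and $\gamma=\log^2w$.
\end{proof}

\section{The exact exponent for entropy contraction}\label{sec:exponent}

The local-to-global argument pins coordinates until only one is left. To prove
Theorem~\ref{thm:exponent}(a) we stop earlier, when little entropy remains, and
then use the spectral gap. Implied constants in this section depend on $C$.

\begin{lemma}\label{lem:reveal}
Let $\mu$ be $b$-marginally bounded with $C^*(\mu)\le C$, and put
$B=2+\log(1/b)$. For every $D\in[\log2,nB]$ there is an integer
$r\lesssim n(B/D)^{1/C}$ with the following property. Let $0<\mu(A)\le e^{-D}$.
Draw $X$ from $\mu(\cdot\mid A)$, and reveal all but $r$ uniformly chosen
coordinates. Then, with probability at least $31/32$, the conditional
$\mu$-probability of $A$ given the revealed values is at most $1/2$.
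\end{lemma}

\begin{proof}
Reveal the coordinates in a random order. Let $D_m$ be minus the logarithm of
the conditional probability of $A$ when $m$ coordinates are hidden. This is the
relative entropy of the current conditional law of $X$ with respect to the
current pinning of $\mu$. The decrement $Y=D_m-D_{m-1}$ is the logarithm of the
ratio between the probabilities that these two measures give to the next
revealed value. So, conditionally on the past,
\[
Y\le\log(1/b),\qquad \E e^{-Y}\le1,\qquad \E Y\le CD_m/m,
\]
where the last bound is Theorem~\ref{thm:EI}. We have $y-1+e^{-y}\ge y^2/B$ for
$y\le\log(1/b)$, and therefore $\E Y^2\le B\,\E Y$. For $0\le u\le1/B$ this
gives
\[
\E e^{uY}\le1+u\,\E Y+u^2\,\E Y^2\le\exp\big(u(1+Bu)CD_m/m\big).
\]

For $4C\le r\le n$, set $u_r=1/B$ and
$u_m=u_{m-1}\big(1-C(1+Bu_{m-1})/m\big)$ for $m>r$. The last display says that
the conditional mean of $e^{-u_{m-1}D_{m-1}}$ is at most $e^{-u_mD_m}$. By
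induction $Bu_m\le r/m$. Using $\log(1-z)\ge-z-z^2$ for $z\le1/2$, we get
\[
\log(Bu_n)\ge-\sum_{m=r+1}^n\Big(\frac Cm+\frac{Cr}{m(m-1)}+\frac{4C^2}{m^2}\Big)
\ge-C\log(n/r)-2C.
\]
By Markov's inequality,
$\Pr[D_r\le\log2]\le2\exp\big(-e^{-2C}(r/n)^CD/B\big)$. Take
$r=\lceil Kn(B/D)^{1/C}\rceil$ for a large constant $K\ge4C$, and note that
$r\ge K$ because $D\le nB$. If this exceeds $n$, take $r=n$; the conclusion then
holds because $\mu(A)\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(a)]
Let $g\ge0$ be supported on a set of measure $e^{-D}\le1/2$. Then $D\le nB$, and
we take $r$ from Lemma~\ref{lem:reveal}. We use the dyadic truncation of
\cite{BCLS95}. For $j\in\mathbb Z$, put $A_j=\{g>2^j\}$ and
$g_j=\min((g-2^j)_+,2^j)$. Then $\sum_j\cE(g_j)\le\cE(g)$. Call $j$ \emph{good}
if $\mu(A_{j+1})\ge\mu(A_j)/16$.

Let $\mu'$ be the pinning of $\mu$ obtained by revealing all but $r$ random
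coordinates of a sample from $\mu$. If $\mu'(A_j)\le1/2$, then
$\Var_{\mu'}g_j\ge4^j\mu'(A_{j+1})/2$. For good $j$, the Poincar\'e inequality
for $\mu'$ and Lemma~\ref{lem:reveal} give
\[
\frac{Cr}n\,\cE(g_j)\ge\E\Var_{\mu'}g_j
\ge\frac{4^j}2\Big(\mu(A_{j+1})-\frac{\mu(A_j)}{32}\Big)
\ge\frac{4^j}4\,\mu(A_{j+1}).
\]
The sum $\Sigma=\sum_j4^j\mu(A_{j+1})$ is at least $\E g^2/16$. The indices that
are not good contribute at most $\frac1{16}\sum_j4^j\mu(A_j)=\Sigma/4$ to it.
Hence
\[
D\,\E g^2\lesssim\frac{Dr}n\,\cE(g)\lesssim B^{1/C}D^{1-1/C}\cE(g)
\le Bn^{1-1/C}\cE(g).
\]
Now apply Theorem~\ref{thm:HP}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(b)]
Let $\alpha=1-1/C$, let $S$ be the number of plus signs, and take
\[
\mu(x)\propto\big(S!/n^S\big)^\alpha.
\]
The conditional odds of a plus sign lie in $[n^{-\alpha},1]$, which gives the
marginal bound. Under any field, the odds at coordinate $j$ given $s$ other plus
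signs have the form $\lambda_ja_s$, where $a_s=(s+1)^\alpha$.

We use path coupling \cite{BD97}, giving length $1/a_s$ to an edge between
counts $s$ and $s+1$. Take such an edge, update the same coordinate $j$ at both
ends, and couple the updates monotonically. Put
$m_s=\lambda_j/(1+\lambda_ja_s)$, which decreases in $s$. There are three cases.
\begin{itemize}
\item If $j$ is the direction of the edge, the distance drops by $1/a_s$.
\item If $j$ is a common minus sign, the expected increase in distance is at
most $m_{s+1}-m_s\le0$.
\item If $j$ is one of the $s$ common plus signs, the expected increase is at
most
\[
(1/a_{s-1}-m_{s-1})-(1/a_s-m_s)\le1/a_{s-1}-1/a_s\le\alpha/(sa_s).
\]
\end{itemize}
So one step multiplies Lipschitz constants in this metric by at most
$1-(1-\alpha)/n$. Applying this to a nonconstant eigenfunction, as in
\cite{Che98}, gives $C^*(\mu)\le C$.

Let $o$ be the all-minus state. For $s=\lfloor cn\rfloor$ with $c$ a small
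constant,
\[
\frac1{\mu(o)}\ge\binom ns\Big(\frac{s!}{n^s}\Big)^\alpha
\ge\big((n/s)^{1-\alpha}e^{-\alpha}\big)^s=e^{\Omega(n)}.
\]
Let $f\propto n^{-2S}$ have mean one, and let $\nu=f\mu$. Then $\E_\nu S\le1/n$,
so $\nu(o)\ge1/2$ and $\Ent f=\KL\nu\mu=\Omega(n)$. On the other hand,
\[
\cE(f,\log f)=2\log n\cdot\E_\nu[\cG S]
\le2n^{1-\alpha}\log n\cdot\E_\nu(S+1)^\alpha\lesssim n^{1/C}\log n.
\]
Hence $\rho_0(\mu)\lesssim n^{1/C-2}\log n$.
\end{proof}

\appendix

\section{Deferred proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:bochner}]
We have $\cG f=-\sum_i2x_ic_i\,\partial_if$. The diagonal terms of $\E(\cG f)^2$
sum to $\cE(f)$. For $i\ne j$, fix all other coordinates. On the resulting
square write $\mu=Z\exp(Jx_ix_j+sx_i+tx_j)$, where $J=J_{ij}$. Put
$m=\tanh s$, $m'=\tanh t$ and $\omega=Z/(\cosh s\cosh t)$. Uniformly in $s$ and
$t$,
\begin{align*}
4\mu c_ic_j&=\frac{Ze^{-Jx_ix_j}}{\cosh(s+Jx_j)\cosh(t+Jx_i)}
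=\omega\,e^{Jmm'}e^{-J(x_i+m)(x_j+m')+O(J^2)},\\
\mu v_iv_j&=\omega\,(1+mx_i)(1+m'x_j)\,e^{O(|J|)}.
\end{align*}
Since $x_i(x_i+m)=1+mx_i$, it follows that
\[
4x_ix_j\,\mu c_ic_j=\omega e^{Jmm'}x_ix_j-J\mu v_iv_j+O(\omega J^2).
\]
Multiply by $\partial_if\,\partial_jf$ and sum over the square. Let
$u=\partial_i\partial_jf$, which is constant there. The first term gives
$4\omega e^{Jmm'}u^2$, and $\sum\mu v_iv_j$ is within a constant factor of
$\omega$. The second term is the middle term of \eqref{eq:bochner}. For the
third, one of the two values of $x_j$ has $1+m'x_j\ge1$, and the two values of
$\partial_if$ differ by $2|u|$. So
\[
\omega\max(\partial_if)^2=O\Big(\sum\mu v_iv_j(\partial_if)^2+\omega u^2\Big),
\]
and likewise for $j$. If $|J|$ is small, the resulting error
$O(J^2\omega u^2)$ is absorbed by the first term. Summing over all squares and
all pairs gives \eqref{eq:bochner}.

For \eqref{eq:hardy}, let $g=\partial_if$. The left side is the sum, over the
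edges $\{x,x^j\}$, of $(g(x)-g(x^j))^2$ times the weight
\[
\tfrac14v_j(x)\big(\mu(x)v_i(x)+\mu(x^j)v_i(x^j)\big)=:\mu(x)v_i(x)r_{ij}(x).
\]
We have $\frac14v_j(x)(\mu(x)+\mu(x^j))=\mu(x)c_j(x)$, and flipping $j$ changes
$v_i$ by a factor of at most $e^{4|J_{ij}|}\le2$. Hence
$c_j/2\le r_{ij}\le2c_j$. On each edge, use
\[
(g(x)-g(x^j))^2\ge g(x)^2\big(1-e^{\Delta_j\Lambda(x)}\big)
+g(x^j)^2\big(1-e^{-\Delta_j\Lambda(x)}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
Apply any field to $\nu'$. The law of $(x,y)$ is then $\nu_h$ for some $h$.
Given $(x,y)$, the blocks $Y_b$ are independent, and the law of $Y_b$ depends
only on $y_b$. Let $g=\E[f\mid x,y]$ and $f_b=\E[f\mid x,Y_{-b},y_b]$. By the
Efron--Stein inequality,
\[
\E\Var(f\mid x,y)\le\sum_b\E\Var(f\mid x,Y_{-b},y_b).
\]
By the Poincar\'e inequality for $\nu_h$ and the convexity of variance,
\[
\Var g\le C^*(\nu)\Big(\sum_i\E\Var(f\mid x_{-i},Y)
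+\sum_b\E\Var(f_b\mid x,Y_{-b})\Big).
\]
Add the two bounds, and use $C^*(\nu)\ge1$ and the law of total variance:
\[
\Var f\le C^*(\nu)\Big(\sum_i\E\Var(f\mid x_{-i},Y)
+\sum_b\E\Var(f\mid x,Y_{-b})\Big).
\]
Given $(x,Y_{-b})$, the law of $Y_b$ is proportional to a product measure times
a factor in $[1,e^\delta]$. By Fact~\ref{fact:basic}, its Poincar\'e constant is
at most $e^\delta$. This proves the lemma.
\end{proof}

\end{document}
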